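# AN INTEGRAL TEST FOR ASYMPTOTIC SUPREMA AND CONSISTENCY OF M-ESTIMATORS IN VAPNIK–CHERVONENKIS FAMILIES

Claude

*Autonomous unpublished manuscript*

Let $X_i$ be i.i.d. and let $S_n(y,\theta)=(1/n)\sum_{i\le n}y(X_i,\theta)$, where $y$ is jointly measurable and its level sets form a Vapnik–Chervonenkis class. Without assuming continuity, compactness or moments, we give a nonrandom integral test and a drift condition which together are necessary and sufficient for $\sup_\theta S_n$ to be bounded above as $n\to\infty$, almost surely. When they hold, the supremum converges to a limit of truncated expectations. If $y$ is also integrable at one parameter value and dominated near the target, we obtain a necessary and sufficient condition for strong consistency of approximate M-estimators.

Zaman (1991) asserted that a condition of Huber's type is necessary for consistency. We give a counterexample and determine what the condition does characterize. For real-valued $y$ with Glivenko–Cantelli level sets, under the same two integrability assumptions, it is equivalent to consistency that survives the deletion of any $o(n)$ observations. We also extend Erickson's test for random walks from half-lines to closed convex subsets of $\mathbf R^d$.

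*Key words and phrases.* M-estimators, strong consistency, dominance, Huber's condition, VC classes, covering times, Erickson's test.

## 1. Introduction

Let $X,X_1,X_2,\dots$ be i.i.d. with law $P$ on a measurable space $\mathscr X$. Let $\Theta$ be a Borel subset of a complete separable metric space, and let $y:\mathscr X\times\Theta\to[-\infty,\infty)$ be jointly measurable. Write $y_\theta=y(\cdot,\theta)$, let $P_n$ be the empirical measure, and for nonempty Borel $G\subset\Theta$ put
$$S_n(y,\theta)=P_ny_\theta,\qquad M_n(G)=\sup_{\theta\in G}S_n(y,\theta).$$
All measures are completed, so such suprema are measurable. We take $P$ to be nonatomic. This loses nothing, since each observation can be paired with an independent uniform variable that $y$ ignores. Our aim is to decide, from integrals against $P$ alone, when $M_n(G)$ stays bounded above and when the maxima of $S_n$ converge.

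Call $y$ *dominated* on $G$ if $\mathbf E\sup_Gy^+(X,\theta)<\infty$. The argument of Wald (1949) needs dominance, which already fails in location-scale families. Kiefer and Wolfowitz (1956) dealt with this by grouping observations, Huber (1967) by dividing $y$ by a function $b(\theta)$, and Perlman (1972) by doing both. Under dominance and a discreteness hypothesis, Zaman (1991) gave the formula
$$\lim_n M_n(G)=\lim_{m\to\infty}\sup_{\theta\in G}\mathbf E\max(y(X,\theta),-m).\tag{1}$$
His Theorem 5 further asserts that, under local dominance, consistency forces the existence of a suitable $b$. This would give a necessary and sufficient condition involving only expectations of one observation. Section 5 shows that the assertion is false.

Later consistency theorems, such as those of Hess (1996) and Dudley (1998), give sufficient conditions. The known characterizations of uniform laws of large numbers do not settle the question either. The two-sided law of Talagrand (1987) forces an integrable envelope on the centered class, and the one-sided theory in Vapnik (1998, Chapter 3) concerns bounded classes. For a single function with no moment assumptions, the answer is the integral test of Kesten (1970) and Erickson (1973).

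We give a test for families of functions. Call $y$ a *VC criterion* if the sets $\{y_\theta<t\}$, for $\theta\in\Theta$ and $t\in\mathbf R$, have finite Vapnik–Chervonenkis dimension. This holds, for example, for every criterion on Euclidean spaces defined by finitely many algebraic operations, comparisons, exponentials and logarithms [Laskowski (1992), Wilkie (1996)]. Call $y$ a *GC criterion* if
$$\delta_n=\sup_{\theta,t}\big|(P_n-P)\{y_\theta<t\}\big|\to0\quad\text{a.s.}$$
VC criteria are GC, and so is every criterion of a discrete observation.

Dominance asks that $y(x,\theta)\le N(x)$ for an integrable $N$. Our test asks instead that
$$y(x,\theta)\le N(x)\times\{\text{a trimmed mean of }1+y^-(X,\theta)\},$$
where the trimming acts on several scales and depends on $x$. Section 2 constructs the trimming and proves the estimate on which the test rests. Sections 3 and 4 characterize bounded suprema and consistency for VC criteria. The consistency result assumes integrability at one point and dominance near the target. Section 5 determines the scope of Huber's method, and Section 6 evaluates the test for concave criteria.

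## 2. Trimmed expectations and covering times

Let $\Phi$ be a family of functions $\mathscr X\to[0,\infty]$, indexed jointly measurably by a Borel subset of $\Theta$. Its *covering time* is
$$\tau(\Phi)=\inf\Big\{n\ge1:\ \sum_{i\le n}\phi(X_i)\ge1\text{ for all }\phi\in\Phi\Big\}.$$
The functions are nonnegative and disjoint blocks of observations are independent. Hence $\mathbf P(\tau>jn)\le\mathbf P(\tau>n)^j$, and
$$\mathbf P(\tau>n)\le\tfrac12\quad\text{implies}\quad\mathbf E\tau\le2n.\tag{2}$$

For an integer $n\ge1$, an *$n$-ladder* is a sequence $H=(H_k)_{k\ge0}$ of measurable subsets of $\mathscr X$ with
$$nP(H_k)\le2^{2^k}\quad\text{for all }k.$$
A measurable set $B$ is *thin* for this ladder if
$$nP(B\cap H_k)\le2^k\quad\text{for all }k.$$
Define the trimmed expectation
$$\mathbf E_H\phi=\inf\Big\{\int_{B^c}\phi\,dP:\ B\text{ is thin for }H\Big\},$$
and put
$$N(\Phi)=\inf\{n:\ \text{some }n\text{-ladder }H\text{ has }n\mathbf E_H\phi\ge1\text{ for all }\phi\in\Phi\}.$$

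**THEOREM 1.** *There is an absolute constant $c>0$ such that $\mathbf E\tau(\Phi)\ge cN(\Phi)$ for every $\Phi$. If the sets $\{\phi>t\}$, for $\phi\in\Phi$ and $t\ge0$, have VC dimension at most $v$, where $v\ge1$, then*
$$cN(\Phi)\le\mathbf E\tau(\Phi)\le2048\,v\,N(\Phi).$$

REMARK. The factor $v$ is needed. For the indicators of complements of $v$-point subsets of $[0,1]$, we have $\tau=v+1$ and $N=2$.

For indicators, upper bounds on $\tau$ are $\varepsilon$-net theorems. See Haussler and Welzl (1987) and the localized versions in Kupavskii and Zhivotovskiy (2020). Theorem 1 supplies a bound that is matched from below for each family and each law. The sizes $2^{2^k}$ are borrowed from Talagrand (2005). The second moment step below is classical in random covering; see Kahane (1985, Chapter 11).

PROOF. *The upper bound.* We use the relative deviation inequality of Vapnik and Chervonenkis [see Anthony and Shawe-Taylor (1993)], combined with Sauer's lemma. If $Q_j$ is the empirical measure of $j\ge v/2$ observations from $Q$, and $L$ ranges over a class of dimension at most $v$, then
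$$\mathbf P\{\exists L:\ Q(L)\ge\varepsilon,\ Q_j(L)<Q(L)/2\}\le4(2ej/v)^ve^{-j\varepsilon/16}.\tag{3}$$

Let $H$ be an $n$-ladder with $n\mathbf E_H\phi\ge1$ for all $\phi$. Put $\Delta_k=H_k\setminus\bigcup_{l<k}H_l$ and $m=Avn$, where $A=1024$. We claim that with probability at least $1/2$, for all $k$ and all level sets $L=\{\phi>t\}$,
$$nP(L\cap\Delta_k)\ge2^{k-1}\quad\text{implies}\quad mP_m(L\cap\Delta_k)\ge nP(L\cap\Delta_k).\tag{4}$$

Fix $k$ and let $p=P(\Delta_k)$. We may assume $np\ge2^{k-1}$. Put $j=\lceil mp/2\rceil$, so that $v/2\le j\le Av2^{2^k}$. By Chernoff's bound, at least $j$ of $X_1,\dots,X_m$ fall in $\Delta_k$, except with probability $e^{-mp/8}\le e^{-Av2^k/16}$.

The first $j$ terms of the infinite sample that fall in $\Delta_k$ are i.i.d. with law $Q=P(\cdot\mid\Delta_k)$. Apply (3) to them with $\varepsilon=2^{k-1}/(np)$. Since $j\varepsilon\ge Av2^k/4$, the exceptional probability is at most $4(4eAe^{-A/64})^{v2^k}$. Outside the two exceptional events, the hypothesis of (4) gives
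$$mP_m(L\cap\Delta_k)\ge jQ(L)/2\ge mP(L\cap\Delta_k)/4\ge nP(L\cap\Delta_k).$$
The exceptional probabilities sum over $k$ to less than $1/2$. This proves the claim.

Suppose (4) holds and fix $\phi$. Choose $B_k\subset\Delta_k$ of measure $\min(2^{k-1}/n,P(\Delta_k))$ on which $\phi$ is at least as large as anywhere on $\Delta_k\setminus B_k$. The set
$$B=\bigcup_kB_k\ \cup\ \Big(\mathscr X\setminus\bigcup_kH_k\Big)$$
is thin, because $\sum_{l\le k}2^{l-1}<2^k$. If $\{\phi>t\}$ meets $\Delta_k\setminus B_k$ in positive measure, then it contains $B_k$, and $nP(B_k)=2^{k-1}$. So in every case
$$nP\big(\{\phi>t\}\cap(\Delta_k\setminus B_k)\big)\le mP_m(\{\phi>t\}\cap\Delta_k).$$
Integrating over $t$ and summing over $k$ gives
$$1\le n\int_{B^c}\phi\,dP\le\sum_{i\le m}\phi(X_i).$$
Thus $\mathbf P(\tau>m)\le1/2$, and (2) gives the upper bound.

*The lower bound.* Fix a positive integer $n<N(\Phi)$ and write $|B|=nP(B)$. Every $n$-ladder then admits a thin set $B$ and a function $\phi\in\Phi$ with
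$$n\int_{B^c}\phi\,dP<1.\tag{5}$$
We construct many such sets with small overlaps, and show that a sample has a fair chance of missing one of them.

Choose $\kappa\ge1$ with $R=2^{2^\kappa}\ge n$. Define the integers
$$a_k=R\sum_{l=k}^{\kappa-1}2^{l+1-2^l},$$
with $a_k=0$ for $k\ge\kappa$. Given $B_1,\dots,B_t$, where $0\le t<R$, put
$$W_t=\sum_{s\le t}1_{B_s},\qquad H_k^t=\{W_t\ge a_k\}.$$
Choose $(B_{t+1},\phi_{t+1})$ satisfying (5), with $B_{t+1}$ thin for $H^t$.

For this choice to be possible, $H^t$ must be an $n$-ladder. Since $a_k$ is a nonnegative integer,
$$(W_t-a_k)^+=\sum_{s\le t}1_{B_s\cap H_k^{s-1}}.$$
The earlier choices therefore give $n\int(W_t-a_k)^+dP\le R2^k$. For $k<\kappa$ it follows that
$$(a_k-a_{k+1})\,|H_k^t|\le n\int(W_t-a_{k+1})^+dP\le R2^{k+1},$$
which says $|H_k^t|\le2^{2^k}$. For $k\ge\kappa$ we have $|H_k^t|=n\le2^{2^k}$. So the construction produces $B_1,\dots,B_R$.

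Fix $t$ and write $H_k=H_k^{t-1}$. These sets increase to $\mathscr X$. Outside $H_l$ we have $W_{t-1}<a_l\le3R\,2^{l+1-2^l}$. Hence, with an absolute constant $C_1$,
$$\sum_{s<t}|(B_s\cap B_t)\setminus H_k|=n\int_{B_t\setminus H_k}W_{t-1}\,dP\le\sum_{l\ge k}a_l2^{l+1}\le C_1R\,2^{-2^{k-1}}.$$
Since $|B_t\cap H_k|\le2^k$, at most $C_1R\,2^{-2^{k-1}}$ indices $s<t$ have $|B_s\cap B_t|>2^{k+1}$. Also $|B_t|\le2^\kappa$.

Now separate the diagonal pairs, the pairs with overlap at most 2, and the pairs with overlap in $(2^{k+1},2^{k+2}]$. This gives
$$\frac1{R^2}\sum_{s,t}2^{|B_s\cap B_t|/16}\le1+2+2C_1\sum_{k\ge0}2^{2^{k-2}-2^{k-1}}=:C_2<\infty.\tag{6}$$

Let $\gamma=(\log2)/16$, and let $\nu$ be a Poisson variable with mean $\gamma n$, independent of the sample. Define
$$Y_t=e^{\gamma|B_t|}\,1\{X_i\notin B_t\text{ for all }i\le\nu\}\;1\Big\{\sum_{i\le\nu:\,X_i\notin B_t}\phi_t(X_i)<1\Big\}.$$
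The two indicators are independent. By (5) and Markov's inequality, $\mathbf EY_t\ge1-\gamma\ge1/2$. Dropping the second indicators gives $\mathbf EY_sY_t\le e^{\gamma|B_s\cap B_t|}$. By (6) and the Cauchy–Schwarz inequality, some $Y_t$ is positive with probability at least $1/(4C_2)$. In that event $\tau>\nu$. Therefore
$$\frac1{4C_2}\le\mathbf P(\tau\ge\nu+1)\le\mathbf E\tau\ \mathbf E\frac1{\nu+1}\le\frac{\mathbf E\tau}{\gamma n}.$$
This holds for every $n<N(\Phi)$. Together with $\tau\ge1$, it proves the lower bound. □

## 3. Asymptotic suprema without dominance

Fix $G$, and put $h=1+y^-$, where $y^-=\max(-y,0)$. Define
$$N_G(x)=\inf\{n:\ \text{some }n\text{-ladder }H\text{ has }y(x,\theta)\le n\,\mathbf E_Hh_\theta\text{ for all }\theta\in G\}.$$
We consider two conditions on $G$. The first uses outer expectation.

**(I)** *Integral test.* $\mathbf E^*N_G(X)<\infty$.

**(II)** *Drift condition.* Suppose $\theta_j\in G$, $b_j\to\infty$, and $y(X,\theta_j)/b_j$ converges in law on $[-\infty,\infty]$ to a variable $Z$ with $\mathbf EZ^-<\infty$. Then $Z=0$ a.s. or $\mathbf EZ<0$.

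Without dominance, formula (1) needs a second truncation. Write $[u]_{-m}^K=\min(K,\max(u,-m))$ and set
$$T_K(G)=\lim_{m\to\infty}\sup_{\theta\in G}\mathbf E[y(X,\theta)]_{-m}^K,\qquad T(G)=\lim_{K\to\infty}T_K(G).$$
Under dominance, $T(G)$ is the right side of (1).

**THEOREM 2.** *If $y$ is a VC criterion and* (I) *and* (II) *hold on $G$, then*
$$\lim_{n\to\infty}M_n(G)=T(G)\in[-\infty,\infty)\quad\text{a.s.}$$
*If* (I) *or* (II) *fails, then $\limsup_nM_n(G)=+\infty$ a.s., whether or not $y$ is VC.*

PROOF. Let
$$\Phi_x=\{h_\theta/y(x,\theta):\ \theta\in G,\ y(x,\theta)>0\},\qquad\tau(x)=\tau(\Phi_x).$$
Then $N_G(x)=N(\Phi_x)$. Each level set of $\Phi_x$ is $\mathscr X$ or has the form $\{y_\theta<t\}$. By Theorem 1, the condition
$$\int\mathbf E\tau(x)\,P(dx)<\infty\tag{7}$$
always implies (I), and is equivalent to (I) for VC criteria. The theorem therefore follows from Lemmas 1, 3 and 4 below.

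**LEMMA 1.** *Always $\liminf_nM_n(G)\ge T(G)$ a.s. If* (II) *fails, then a.s. $M_n(G)=\infty$ for infinitely many $n$.*

In particular, (II) needs no separate verification when the suprema are known to be finite for large $n$.

PROOF. Fix $K$ with $T_K=T_K(G)>-\infty$. Choose $\theta_j\in G$ with $\mathbf E[y(X,\theta_j)]_{-j}^K\ge T_K-1/j$. Along a subsequence, $\min(y(X,\theta_j),K)$ converges in law on $[-\infty,K]$ to some $Z$. We have $\mathbf E\max(Z,-m)\ge T_K$ for every $m$, so $Z$ is integrable and $\mathbf EZ\ge T_K$.

Let $\bar Z_n$ be the averages of i.i.d. copies of $Z$, and let $a<T_K$. The portmanteau theorem, applied to the first $n_1$ coordinates, gives
$$\mathbf P\{M_n(G)>a\text{ for all }n\in[n_0,n_1]\}\ge\mathbf P\{\bar Z_n>a\text{ for all }n\in[n_0,n_1]\}.$$
Let $n_1\to\infty$ and then $n_0\to\infty$. The right side tends to 1, and the first assertion follows.

Now let $\theta_j$, $b_j$ and $Z$ violate (II). Then $\bar Z_n>0$ infinitely often a.s. This follows from the strong law if $\mathbf EZ>0$, and from the oscillation of a nondegenerate centered random walk if $\mathbf EZ=0$. For $\delta>0$, the portmanteau theorem gives
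$$\liminf_j\mathbf P\Big\{\max_{n_0\le n\le n_1}M_n(G)>\delta b_j\Big\}\ge\mathbf P\Big\{\max_{n_0\le n\le n_1}\bar Z_n>\delta\Big\}.$$
The left side is the probability that the maximum is infinite. Let $\delta\to0$ and $n_1\to\infty$. □

**LEMMA 2.** *Let the events $A_n(x)$ depend measurably on $(x,X_1,\dots,X_{n-1})$. Suppose that, with probability greater than $3/4$, only finitely many of the events $A_n(X_n)$ occur. Then*
$$\sum_nP\{x:\ \mathbf P(A_n(x))\ge1/2\}<\infty.$$

PROOF. Put $Y=\int\sum_n1_{A_n(x)}\,P(dx)$. By Lévy's conditional Borel–Cantelli lemma, $Y$ is finite a.s. on the event in the hypothesis. Choose $K$ with $\mathbf P(Y\le K)\ge3/4$. An event of probability at least $1/2$ meets $\{Y\le K\}$ in probability at least $1/4$. By Fubini's theorem, the sum is at most $4\mathbf E[Y;Y\le K]\le4K$. □

**LEMMA 3.** *If $\limsup_nM_n(G)<\infty$ with positive probability, then* (7) *holds.*

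PROOF. By the Hewitt–Savage law there is an integer $r\ge1$ such that a.s. $M_n(G)\le r$ for large $n$. For such $n\ge2$ and all $\theta\in G$,
$$y(X_n,\theta)\le rn+\sum_{i<n}y^-(X_i,\theta)\le2r\sum_{i<n}h(X_i,\theta).$$
Let $\tau'(x)=\tau(2r\Phi_x)$, and apply Lemma 2 to $A_n(x)=\{\tau'(x)>n-1\}$. It shows that
$$\mu(x)=\inf\{n:\ \mathbf P(\tau'(x)>n)<1/2\}$$
is integrable. By (2), $\mathbf E\tau'(x)\le2\mu(x)$. Running $2r$ copies of the stopping time $\tau'(x)$ in succession gives $\mathbf E\tau(x)\le2r\,\mathbf E\tau'(x)$. □

**LEMMA 4.** *If $y$ is a GC criterion and* (7) *and* (II) *hold, then $M_n(G)\to T(G)<\infty$ a.s.*

PROOF. We first show that the random function $b_n(\theta)=P_nh_\theta$ can play the role of Huber's $b$.

Let $\sigma$ be the covering time of $\Phi_{X_1}$ computed from $X_2,X_3,\dots$. It is integrable by (7). For a permutation $\pi$ of $\{1,\dots,n\}$, let $\sigma^\pi$ be its value on the permuted sample. Let $t_{ni}$ be the average of $\sigma^\pi$ over the permutations with $\pi(1)=i$. By Jensen's inequality, the reversed martingale theorem and the Hewitt–Savage law, a.s.
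$$\frac1n\sum_{i\le n}(t_{ni}-K)^+\le\frac1{n!}\sum_\pi(\sigma^\pi-K)^+\longrightarrow\mathbf E(\sigma-K)^+\tag{8}$$
for every rational $K\ge0$. In particular, $\max_it_{ni}=o(n)$.

For large $n$ and each $i\le n$, the integer $k=\lfloor2t_{ni}\rfloor$ is thus at most $n-1$. By Markov's inequality, at least half of the permutations with $\pi(1)=i$ have $\sigma^\pi\le k$. For these,
$$y^+(X_i,\theta)\le\sum_{j=2}^{k+1}h(X_{\pi(j)},\theta)\quad\text{for all }\theta\in G.$$
Averaging over all permutations with $\pi(1)=i$ gives
$$y^+(X_i,\theta)\le\frac{2k}{n-1}\sum_{j\ne i}h(X_j,\theta)\le8t_{ni}\,b_n(\theta).\tag{9}$$

Fix a sample sequence for which (8) and $\delta_n\to0$ hold, and let $\alpha=\limsup_nM_n(G)$. By Lemma 1 it suffices to prove $\alpha<\infty$ and $\alpha\le T(G)$. We may assume $\alpha>-\infty$.

Choose $n_j\to\infty$ and $\theta_j\in G$ with $P_{n_j}y_{\theta_j}$ finite and tending to $\alpha$. Then $b_j=b_{n_j}(\theta_j)$ is finite. Put $u_j=y_{\theta_j}/b_j$. By (8) and (9),
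$$\eta(K)=\limsup_jP_{n_j}(u_j-K)^+$$
is finite and tends to 0 as $K\to\infty$. Also, integrating over level sets shows that every $u=y_\theta/b$ with $b>0$ satisfies
$$\big|(P_n-P)[u]_{-m}^K\big|\le(K+m)\delta_n.\tag{10}$$

Suppose first that $b_j\le\beta<\infty$ for all $j$. Then (10) gives
$$\alpha\le\sup_G\mathbf E[y(X,\theta)]_{-m}^K+\beta\,\eta(K/\beta).$$
So $\alpha<\infty$. Letting $m\to\infty$ and then $K\to\infty$ gives $\alpha\le T(G)$.

Otherwise pass to a subsequence along which $b_j\to\infty$ and $u_j(X)$ converges in law to some $Z$. We have $\liminf_jP_{n_j}u_j\ge0$ and $P_{n_j}u_j^-=1-1/b_j\to1$. Hence $\liminf_jP_{n_j}u_j^+\ge1$. By (10),
$$\mathbf E[Z]_{-m}^K\ge-\eta(K),\qquad\mathbf E[Z]_0^K\ge1-\eta(K).$$
Letting $m\to\infty$ and then $K\to\infty$ gives $\mathbf EZ^-<\infty$, $\mathbf EZ\ge0$ and $\mathbf EZ^+\ge1$. This contradicts (II). Lemma 4 and Theorem 2 are proved. □

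## 4. Consistency of M-estimators

Fix $\theta_0\in\Theta$ and write $M_n=M_n(\Theta)$. A sequence $\theta_n$ consists of *approximate maxima* if there are positive $\varepsilon_n\to0$ such that

- $S_n(y,\theta_n)\ge M_n-\varepsilon_n$ when $M_n<\infty$;
- $S_n(y,\theta_n)\ge1/\varepsilon_n$ when $M_n=\infty$.

The second clause ensures that such sequences always exist. Call $y$ *consistent* if, with probability 1, every sequence of approximate maxima converges to $\theta_0$.

Let $\mathscr G$ be the collection of nonempty closed subsets of $\Theta$ that omit $\theta_0$. In this section and the next we assume:

**(L)** $y(X,\theta^*)$ is integrable for some $\theta^*$, and $y$ is dominated on some neighborhood $U_0$ of $\theta_0$.

**THEOREM 3.** *A VC criterion satisfying* (L) *is consistent if and only if* (I) *and* (II) *hold on $\Theta$ and*
$$T(G)<T(\Theta)\quad\text{for every }G\in\mathscr G.\tag{11}$$
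*The three conditions are necessary for every GC criterion satisfying* (L).

PROOF. Conditions (I), (II) and (7) pass from $\Theta$ to its Borel subsets. Also $T(\Theta)\ge\mathbf Ey(X,\theta^*)>-\infty$.

For sufficiency, let $G$ be the complement of an open ball of rational radius about $\theta_0$. If $G$ is nonempty, Theorem 2 gives
$$\lim_nM_n(G)=T(G)<T(\Theta)=\lim_nM_n<\infty\quad\text{a.s.}$$
So all approximate maxima eventually lie in the ball.

Conversely, suppose $y$ is consistent and GC. Approximate maxima eventually lie in $U_0$, and $\limsup_nM_n(U_0)<\infty$ by the strong law. Hence $\limsup_nM_n<\infty$ a.s. Lemmas 1 and 3 give (II) and (7), and therefore (I). By Lemma 4, $M_n(G)\to T(G)<\infty$ a.s. for each Borel $G$. If (11) failed for some $G\in\mathscr G$, we could choose approximate maxima inside $G$, contrary to consistency. □

## 5. The scope of Huber's condition

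Call $y$ *stably consistent* if the following holds with probability 1. For every sequence of nonempty sets $I_n\subset\{1,\dots,n\}$ with $\#I_n/n\to1$, all approximate maxima of
$$P_{I_n}y_\theta=\frac1{\#I_n}\sum_{i\in I_n}y(X_i,\theta)$$
converge to $\theta_0$. The deleted observations may be chosen after seeing the data. This notion is related to the resilience of Steinhardt, Charikar and Valiant (2018).

In the next theorem, (b) is Huber's condition in the form given by Zaman, and (c) is Perlman's semidominance by 0.

**THEOREM 4.** *Let $y$ be a real-valued GC criterion satisfying* (L). *The following are equivalent.*

(a) *$y$ is stably consistent.*

(b) *$T(\Theta)$ is finite, and there is a Borel function $b:\Theta\to[1,\infty)$ such that $z=(y-T(\Theta))/b$ is dominated on $\Theta$ and*
$$\lim_{m\to\infty}\sup_{\theta\in G}\mathbf E\max(z(X,\theta),-m)<0\quad\text{for every }G\in\mathscr G.\tag{12}$$

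(c) *$T(\Theta)$ is finite, and for each $G\in\mathscr G$ there are an integer $k$ and a Borel function $b:G\to[1,\infty)$ such that $z=(y-T(\Theta))/b$ satisfies $\mathbf E\sup_GS_k(z,\theta)\in[-\infty,0)$.*

*When these hold,* (b) *is satisfied, for every sufficiently small $\varepsilon>0$, by the quantile*
$$b(\theta)=\inf\{t\ge1:\ P(y_\theta-T(\Theta)<-t)\le\varepsilon\}.\tag{13}$$

Thus $b$ never has to be guessed. Moreover, grouping observations adds nothing once $b$ is chosen properly.

PROOF. Under (a), the proof of Theorem 3 shows that $T(\Theta)$ is finite. So in each implication we may subtract a constant from $y$ and assume $T(\Theta)=0$.

*(a) implies (b).* For $k\ge2$, let $\Omega_k$ be the event that
$$\sup_\Theta\sum_{i\in I}y(X_i,\theta)\le kn$$
for all $n\ge k$ and all $I\subset\{1,\dots,n\}$ with $\#I\ge(1-1/k)n$. These events increase with $k$.

For a sample in none of them, choose violations with $k\to\infty$ at strictly increasing values of $n$. Use the full sample at all other $n$. This gives sets $I_n$ with $\#I_n/n\to1$ and $\limsup_n\sup_\Theta P_{I_n}y_\theta=\infty$. On the other hand, (L) and the strong law bound these averages above on $U_0$, and by (a) their approximate maxima eventually lie in $U_0$. So such samples form a null set, and we can fix $k$ with $\mathbf P(\Omega_k)>3/4$.

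Take $0<\varepsilon\le1/(2k)$ and define $b$ by (13). This function is finite and Borel, and
$$P(y_\theta<-b(\theta))\le\varepsilon,\qquad P(y_\theta\le-b(\theta))\ge\varepsilon\ \text{ whenever }b(\theta)>1.\tag{14}$$
Put $z=y/b$ and $g(x)=\sup_\Theta z^+(x,\theta)$.

Let $A_n(x)$ be the event that some $\theta$ has $z(x,\theta)>(k+1)n$, while $z(X_i,\theta)<-1$ for at most $n/k$ indices $i<n$. If $A_n(X_n)$ occurs, deleting those indices leaves a set $I$ with
$$\sum_{i\in I}y(X_i,\theta)>kn\,b(\theta)\ge kn.$$
On $\Omega_k$ this happens only finitely often.

If $g(x)>(k+1)n$, fix one $\theta$ with $z(x,\theta)>(k+1)n$. Markov's inequality and (14) then give $\mathbf P(A_n(x))\ge1/2$. By Lemma 2, $\sum_nP(g>(k+1)n)<\infty$. So $z$ is dominated.

Suppose (12) fails for $G$. Choose $\theta_j\in G$ with $\mathbf E\max(z(X,\theta_j),-j)\ge-1/j$. Along a subsequence, $z(X,\theta_j)$ converges in law to some $Z$, and $b(\theta_j)\to\beta\in[1,\infty]$. Dominance gives $\mathbf EZ^+<\infty$ and $\mathbf E\max(Z,-m)\ge0$ for every $m$. Hence $Z$ is integrable and $\mathbf EZ\ge0$.

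If $\beta<\infty$, then $y(X,\theta_j)$ converges in law to $\beta Z$. This gives $T(G)\ge0$, so (11) fails. If $\beta=\infty$, then (14) gives $\mathbf P(Z\le-1)\ge\varepsilon$, so (II) fails. Both cases contradict Theorem 3.

*(b) implies (c).* With $g=\sup_\Theta z^+$, inequality (10) gives
$$\mathbf E\sup_GS_k(z,\theta)\le\sup_G\mathbf E\max(z(X,\theta),-m)+\mathbf E(g(X)-K)^++(K+m)\mathbf E\delta_k.$$
Choose $m$, then $K$, then $k$ large.

*(c) implies (a).* Fix $G\in\mathscr G$. For large $m$, the symmetric kernel
$$\psi(x_1,\dots,x_k)=\max\Big(-m,\ \sup_G\frac1k\sum_{i\le k}z(x_i,\theta)\Big)$$
is integrable with negative mean. Let $U_I$ be its average over the $k$-subsets of $I$. Then $\sup_GP_Iz_\theta\le U_I$.

The $k$-subsets of $I_n$ form a fraction $\rho_n\to1$ of those of $\{1,\dots,n\}$, and
$$\rho_nU_{I_n}\le U_{\{1,\dots,n\}}+m(1-\rho_n).$$
By the strong law for U-statistics, the right side tends a.s. to $\mathbf E\psi<0$. Since $b\ge1$, it follows that $\limsup_n\sup_GP_{I_n}y_\theta<0$.

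For $K>0$ we also have
$$\sum_{i\in I_n}y(X_i,\theta)\ge nS_n(\min(y,K),\theta)-K(n-\#I_n).$$
Apply Lemma 1 to $\min(y,K)$ and let $K\to\infty$. This gives $\liminf_n\sup_\Theta P_{I_n}y_\theta\ge T(\Theta)=0$.

The exceptional null sets do not depend on $(I_n)$. Letting $G$ run through the complements of balls of rational radius about $\theta_0$ proves (a). □

We now show that consistency is strictly weaker than stable consistency, even for maximum likelihood on the integers.

EXAMPLE. Let $X$ take values in $\{0,1,\dots\}$, with $\mathbf P(X\ge j)=1/\log_2(j+2)$. Put $p_j=\mathbf P(X=j)$ and $B_j=\{x\ge\log j\}\setminus\{j\}$. Then
$$p_j\asymp\frac1{j\log^2j},\qquad P(B_j)\asymp\frac1{\log\log j}.$$
Give $\Theta=\{0\}\cup\{j_0,j_0+1,\dots\}$ the discrete topology. Let $\theta_0=0$ and $y(\cdot,0)=0$, and for $j\ge j_0$ let
$$y(x,j)=\begin{cases}\log(1/(4p_j)),&x=j,\\ \log p_j,&x\in B_j,\\ \log c_j,&x<\log j.\end{cases}$$
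Choose $c_j$ so that $\mathbf Ee^{y(X,j)}=1$. Then $y$ is a log-likelihood ratio, $c_j\to3/4$, and $\mathbf E\max(y(X,j),-1)\to\log(3/4)$. Take $j_0$ so large that, for $j\ge j_0$, this expectation is at most $-1/10$, $y(j,j)>0$, and $y(x,j)<0$ for $x\ne j$.

The criterion is VC and is dominated near every point. With $G=\Theta\setminus\{0\}$ we have $T(G)\le-1/10<0=T(\Theta)$. Every $M_n$ is finite, so (II) holds by Lemma 1.

For $j\ge j_0$ the family $\Phi_j$ has one member, which is at least 1 on $B_j$. Hence $\mathbf E\tau(j)\le1/P(B_j)$. Since $\sum_jp_j\log\log j<\infty$, conditions (7) and (I) hold. By Theorem 3, $y$ is consistent.

Suppose $b$ satisfied condition (b) of Theorem 4. For each $m$,
$$\mathbf E\max(y(X,j)/b(j),-m)\ge\frac{\log c_j}{b(j)}-mP(B_j).$$
Since $P(B_j)\to0$, condition (12) forces $b$ to be bounded. But then $y/b$ is not dominated, because $\sum_jp_j\log(1/(4p_j))=\infty$. So no such $b$ exists.

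This example is discrete, locally dominated and normalized in Zaman's sense. It therefore contradicts Theorem 5 of Zaman (1991). The proof there infers a bound on $\mathbf E\sup_\theta y^+/b$ from bounds for each $\theta$ separately. By Theorem 4, semidominance by 0 fails in the example as well.

## 6. Application to concave criteria and random walks

The direct analogue of Erickson's integrand is
$$D(x)=\max\Big(1,\ \sup_{\theta\in G:\ y(x,\theta)>0}\ \frac{y(x,\theta)}{\mathbf E\min(h(X,\theta),\,y(x,\theta))}\Big).$$
It decides the test up to a logarithm, and decides it exactly in the concave case.

**THEOREM 5.** *Let $y$ be a VC criterion. Then* (I) *implies $\mathbf ED(X)<\infty$, and* (I) *is implied by $\mathbf E[D(X)\log D(X)]<\infty$. If $G\subset\mathbf R^d$ is convex and every $y(x,\cdot)$ is finite, continuous and concave on $G$, then* (I) *is equivalent to $\mathbf ED(X)<\infty$.*

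PROOF. Fix $x$ and write $D=D(x)$. Wald's identity, applied to $\min(\phi,1)$ for $\phi\in\Phi_x$, gives $\mathbf E\tau(x)\ge D$. This proves the first assertion. From now on assume $D<\infty$.

For the second assertion, let $n\ge2$. Take $H_k=\mathscr X$ if $2^{2^k}\ge n$, and $H_k=\emptyset$ otherwise. Thin sets have $nP(B)\le2\log_2n$. So $n\mathbf E_H\phi\ge n/D-2\log_2n$ for $\phi\in\Phi_x$, and therefore $N_G(x)=O(D\log(2D))$.

In the concave case we prove $\mathbf E\tau(x)\le40(d+2)D$. The counting argument is that of the sampling lemma of Gärtner and Welzl (2001). The set
$$U=\{(s\theta,s):\ \theta\in G,\ s>0,\ s\,y(x,\theta)\ge1\}\subset\mathbf R^{d+1}$$
is convex. For $w=(s\theta,s)$ put $\tilde h(\xi,w)=s\,h(\xi,\theta)$. This is convex and continuous in $w$. We have $\tau(x)>n$ exactly when $\sum_{i\le n}\tilde h(X_i,w)<1$ for some $w\in U$.

Let $V\subset U$ be a polytope. Divide the sample into blocks of length $q=\lceil4D\rceil$, and set
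$$F_r=\Big\{w\in V:\ \sum_{i\in\text{block }r}\tilde h(X_i,w)\le1\Big\}.$$
These are i.i.d. compact convex sets. For $w\in U$ we have $\mathbf E\min(\tilde h(X,w),1)\ge1/D$. Since $e^{-u}\le1-u/2$ on $[0,1]$,
$$\mathbf P(w\in F_r)\le e\,(1-1/(2D))^q<1/2.$$

Let $k=4(d+2)$ and $p=\mathbf P(F_1\cap\dots\cap F_k\ne\emptyset)$. Among the first $k+1$ blocks, call $r$ *essential* if the intersection of the other $k$ sets is nonempty and its point of least norm lies outside $F_r$. By independence, each index is essential with probability at least $p/2$.

There are at most $d+2$ essential indices. If the full intersection is empty, Helly's theorem gives at most $d+2$ sets with empty intersection, and every essential index is among theirs. Otherwise let $w^*$ be the point of least norm in the full intersection. Helly's theorem gives at most $d+2$ sets whose intersection misses the open ball $\{\|w\|<\|w^*\|\}$. Removing any other set leaves $w^*$ as the unique point of least norm, so no other index is essential.

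Thus $(k+1)p/2\le d+2$, and $p\le1/2$. Let $V$ increase through the convex hulls of the initial segments of a dense sequence in $U$. We obtain $\mathbf P(\tau(x)>kq)\le1/2$, and (2) completes the proof. □

REMARK. The logarithm can occur. Let $X=(J,\xi)$, where $J\ge2$ is an integer variable and $\xi$ is independent of $J$ and uniform on $(0,1)$. For $\theta=(k,l)$ with $k\ge2$ and $1\le l\le k$, put
$$y(X,\theta)=k^2\big(1\{J=k\}-2\cdot1\{\lceil k\xi\rceil=l\}\big).$$
This is a VC criterion with $D\asymp J$. At a point with $J=k$, the covering time is the time to collect $k-1$ specified coupons out of $k$, capped at $k^2$. So (I) is equivalent to $\mathbf EJ\log J<\infty$.

**COROLLARY.** *Let $X\in\mathbf R^d$ not be concentrated on an affine hyperplane. Let $C$ be a nonempty closed convex set, and let $\mathscr L$ be the set of affine functions that are nonpositive on $C$. The sample mean $\bar X_n$ lies in $C$ for all large $n$, a.s., if and only if both of the following hold.*

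(i) *Every nonzero $\ell\in\mathscr L$ with $\mathbf E\ell^-(X)<\infty$ has $\mathbf E\ell(X)<0$.*

(ii) $\displaystyle\int_{C^c}\ \sup_{\ell\in\mathscr L:\ \ell(x)>0}\ \frac{\ell(x)}{\mathbf E\min(\ell^-(X),\ell(x))}\ P(dx)<\infty.$

For $C=(-\infty,0]$, the integral in (ii) is that of Erickson (1973).

PROOF. Take $G=\mathscr L$, a closed convex cone in $\mathbf R^{d+1}$, and $y(x,\ell)=\ell(x)$. This is a concave VC criterion. The supremum $M_n(G)$ is 0 if $\bar X_n\in C$ and $\infty$ otherwise.

Replacing $\ell$ by $s\ell$ and letting $s\to\infty$ identifies $D$ on $C^c$ with the integrand in (ii). On $C$ we have $D=1$. By Theorems 2 and 5, it remains to show that (II) is equivalent to (i).

Taking $\theta_j=j\ell$ and $b_j=j$ shows that (II) implies (i). Conversely, assume (i). Let $\ell_j\in\mathscr L$, and let $\ell_j(X)$ converge in law to $Z$ with $\mathbf EZ^-<\infty$. Suppose the $\ell_j$ are unbounded. Along a subsequence with $\|\ell_j\|\to\infty$, the functions $\ell_j/\|\ell_j\|$ converge to a nonzero $\ell\in\mathscr L$. Since $Z>-\infty$ a.s., we must have $\ell(X)\ge0$ a.s., contradicting (i). So the $\ell_j$ are bounded, and $Z$ has the law of $\ell(X)$ for some $\ell\in\mathscr L$. Now (i) gives (II). □

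## 7. Concluding remarks

For VC criteria satisfying (L), strong consistency is decided by three nonrandom conditions: the integral test, the drift condition and the identification condition (11). For real-valued criteria, the methods of Huber and Perlman decide a stronger property, namely consistency after deletions. The example of Section 5 shows how the two differ. There an outlier is offset only by rare observations, so deleting those observations destroys consistency.

Some restriction on the size of the family is needed for sufficiency in Theorem 2. Let $P$ be uniform on $[0,1]$, let $\theta$ range over its nonempty finite subsets, and put $y(x,\theta)=\#\theta$ for $x\in\theta$ and $-\#\theta$ otherwise. Then (I) and (II) hold, but $M_n=\infty$ for every $n$.

We have not characterized convergence in probability. Nor have we characterized consistency when dominance fails on every neighborhood of $\theta_0$, as it can in nonparametric problems of the kind studied by Wang (1985).

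## REFERENCES

ANTHONY, M. and SHAWE-TAYLOR, J. (1993). A result of Vapnik with applications. *Discrete Appl. Math.* **47** 207–217.

DUDLEY, R. M. (1998). Consistency of M-estimators and one-sided bracketing. In *High Dimensional Probability* 33–58. Birkhäuser, Basel.

ERICKSON, K. B. (1973). The strong law of large numbers when the mean is undefined. *Trans. Amer. Math. Soc.* **185** 371–381.

GÄRTNER, B. and WELZL, E. (2001). A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete Comput. Geom.* **25** 569–590.

HAUSSLER, D. and WELZL, E. (1987). ε-nets and simplex range queries. *Discrete Comput. Geom.* **2** 127–151.

HESS, C. (1996). Epi-convergence of sequences of normal integrands and strong consistency of the maximum likelihood estimator. *Ann. Statist.* **24** 1298–1315.

HUBER, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* **1** 221–233.

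KAHANE, J.-P. (1985). *Some Random Series of Functions*, 2nd ed. Cambridge Univ. Press.

KESTEN, H. (1970). The limit points of a normalized random walk. *Ann. Math. Statist.* **41** 1173–1205.

KIEFER, J. and WOLFOWITZ, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* **27** 887–906.

KUPAVSKII, A. and ZHIVOTOVSKIY, N. (2020). When are epsilon-nets small? *J. Comput. System Sci.* **110** 22–36.

LASKOWSKI, M. C. (1992). Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.* **45** 377–384.

PERLMAN, M. D. (1972). On the strong consistency of approximate maximum likelihood estimators. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **1** 263–281.

STEINHARDT, J., CHARIKAR, M. and VALIANT, G. (2018). Resilience: A criterion for learning in the presence of arbitrary outliers. In *9th Innovations in Theoretical Computer Science Conference*.

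TALAGRAND, M. (1987). The Glivenko–Cantelli problem. *Ann. Probab.* **15** 837–870.

TALAGRAND, M. (2005). *The Generic Chaining*. Springer, Berlin.

VAPNIK, V. N. (1998). *Statistical Learning Theory*. Wiley, New York.

WALD, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* **20** 595–601.

WANG, J.-L. (1985). Strong consistency of approximate maximum likelihood estimators with applications in nonparametrics. *Ann. Statist.* **13** 932–946.

WILKIE, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* **9** 1051–1094.

ZAMAN, A. (1991). Asymptotic suprema of averaged random functions. *Ann. Statist.* **19** 2145–2159.
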